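# Multi-armed Bandits with Arbitrary Lock-up Periods: Exact Criteria for Vanishing Error Rates and for the Lai–Robbins Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit problem with lock-up periods, the $n$th decision binds the forecaster to one arm for $L_n$ rounds. We study Bernoulli bandits with a unique best arm under an arbitrary infinite schedule $L_1,L_2,\dots$ that is known in advance. Let $p_n\to0$ be any sequence in $(0,1)$. We prove that some forecaster selects a suboptimal arm in period $n$ with probability $O(p_n)$ on every instance if and only if

$$\liminf_{n\to\infty}\ \sum_{m<n}p_m\min\Big\{1,\frac{L_m}{\log(1/p_n)}\Big\}>0 .$$

A sum of the same form gives the optimal instance-dependent constant within a factor of 2, and this factor cannot be reduced. From this result we determine exactly the schedules on which one forecaster can attain the Lai–Robbins regret bound at all large horizons. For nondecreasing schedules we also characterize the attainable concave sublinear regret rates. The main tool is an online conversion of policies that divide periods among arms into forecasters that respect the lock-ups.

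**Keywords:** Multi-armed bandits, Lock-up periods, Simple regret, Online rounding

## 1. Introduction

In the stochastic multi-armed bandit problem, a forecaster repeatedly chooses among $K$ arms with unknown reward distributions. When the arm can be changed in every round, the cost of learning is well understood. Lai and Robbins (1985) showed that a suboptimal arm $i$ must be sampled about $(\log T)/D_i$ times in $T$ rounds, where $D_i$ is a Kullback–Leibler divergence, and that this many samples suffice.

Advertising contracts and trial protocols often fix the arm for a prescribed time. Komiyama, Sato and Nakagawa (2013) modeled this by lock-up periods of lengths $L_1,L_2,\dots$. They proved a regret bound of $O(\log T+L_{max})$ for a converted UCB, where $L_{max}$ is the longest period. They also proposed the BaR meta-algorithm, which plays a recommended arm in the longest periods, and asked for finer bounds on the error of such recommendations.

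Behind these results is a general question: what can be achieved on a given schedule? The following examples, which are consequences of our theorems, show that $L_{max}$ does not answer it.

**Example 1 (Long periods that cost nothing)** Let $L_n=n^2$ when $n$ is a power of two, and $L_n=1$ otherwise. The longest period always occupies a constant fraction of the elapsed time. The Lai–Robbins bound is nevertheless attainable, with its exact constant.

**Example 2 (Short periods that have a cost)** Let $L_n=\lceil a\log(n+1)\rceil$ for some $a>0$. Then $L_{max}=O(\log T)$, but no forecaster attains the Lai–Robbins bound on every instance, however small $a$ is.

We approach the question through the probability of a mistake in each period. These probabilities control the cumulative regret at every horizon, and also the risk taken in any single long period.

**Structure of this paper:** Section 2 gives the model and reviews related work. The results follow in three parts.

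(1) In Section 3 we convert fractional policies into lock-up forecasters. The conversion has prescribed exploration probabilities and collects a guaranteed number of samples with probability one. It gives finite-time upper and lower bounds on the recommendation error.

(2) In Section 4 we prove the main theorem. For every schedule, it determines which vanishing mistake probabilities are attainable, and gives the optimal constant for every instance within a factor of 2.

(3) In Section 5 we turn to cumulative regret. We characterize the schedules on which the Lai–Robbins bound is attainable. We also characterize general sublinear rates in two cases: forecasters with vanishing mistake probability on any schedule, and arbitrary forecasters when the schedule is nondecreasing and the rate is concave.

Section 6 concludes. Full proofs are in the Appendix.

## 2. Multi-armed bandit problem with an arbitrary schedule

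There are $K\ge2$ Bernoulli arms. An *instance* is a mean vector $\mu\in(0,1)^K$ with a unique best arm $i^*$, whose mean is $\mu_*$. We write $\Delta_i=\mu_*-\mu_i$ and $D_i=\mathrm{kl}(\mu_i,\mu_*)$, where kl is the Bernoulli Kullback–Leibler divergence.

A *schedule* is an infinite sequence of positive integers $L_1,L_2,\dots$, known to the forecaster. At the start of period $n$, the forecaster selects an arm $I_n$ and names a recommended arm $J_n$. Both choices may be randomized. It then receives $L_n$ independent rewards from arm $I_n$. As in Lai and Robbins (1985), a single forecaster is evaluated at all horizons.

**Remark 1** A reward $X\in[0,1]$ can be replaced by a Bernoulli($X$) draw (Agrawal and Goyal, 2012). Our upper bounds therefore hold for all $[0,1]$-valued rewards with the same means.

### 2.1. Notation

Period $n$ ends at round $t_n=L_1+\dots+L_n$. The number of samples of arm $i$ taken *before* period $n$, and the expected regret at the end of period $n$, are

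$$S_i(n)=\sum_{m<n}L_m\mathbb I\{I_m=i\},\qquad R_n=\sum_{m\le n}L_m\,\mathbb E[\Delta_{I_m}].$$

We write $[a,b)$ for the set of periods $a,\dots,b-1$. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on everything except the index that tends to infinity.

### 2.2. Targets and truncated mass

A *target* is a pair of sequences with $0<\delta_n\le p_n<1$ and $p_n\to0$. Here $p_n$ is the desired order of the probability of selecting a suboptimal arm, and $\delta_n$ is that of recommending one. Neither sequence needs to be monotone. Put $h_n=\log(1/\delta_n)$.

For a set $W$ of periods and $x,D>0$, define the *truncated mass* $\Psi$ and its limit $\Phi$ by

$$\Psi(W;x)=\sum_{m\in W}p_m\min\{1,L_m/x\},\qquad \Phi(D)=\liminf_{n\to\infty}\Psi\big([1,n);\,h_n/D\big).\tag{1}$$

The truncation reflects that, when $x$ samples are needed, a period longer than $x$ is no more useful than one of length $x$. For $c\ge1$,

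$$\Psi(W;x)\le\Psi(W;x/c)\le c\,\Psi(W;x).\tag{2}$$

Hence $\Phi$ is identically $0$, identically $\infty$, or positive, finite, nondecreasing and continuous. We use $1/0=\infty$ and $1/\infty=0$.

### 2.3. Related works

The closest work is Komiyama et al. (2013). We take from BaR the separation of exploring periods from periods in which a recommendation is played and its rewards are discarded. Bubeck et al. (2009) showed, without lock-ups, that small cumulative regret limits the accuracy of recommendations. Theorem 5 gives a two-sided tradeoff of this kind for every schedule. Bui et al. (2011) studied a single final commitment. Liu et al. (2024) studied high-probability bounds on the gap of the arm played in each round, which is a different per-round criterion from ours.

In batched stochastic bandits (Perchet et al., 2016; Gao et al., 2019; Jin et al., 2021a), a batch can be divided among arms. With a switching budget (Simchi-Levi and Xu, 2019), the forecaster chooses when to switch. Neither freedom is available here. More recently, Qiao and Wu (2026) studied externally imposed batches in several online learning problems, and Hira et al. (2026) studied Markovian bandits whose decision times are triggered by rewards. To our knowledge, no earlier work gives the criteria proved below.

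Several of our ingredients are borrowed. Giving a job to the least loaded machine is the classical greedy rule for machine covering (Woeginger, 1997; Azar and Epstein, 1998). The truncation in (1) is that of knapsack-cover inequalities (Carr et al., 2000). Maintaining a distribution over states is a standard way to round online (Bansal et al., 2012). Our test is a generalized likelihood ratio test (Chernoff, 1959; Garivier and Kaufmann, 2016), followed by a rarely used fallback stage as in Jin et al. (2021b). The lower bounds use the change of measure of Lai and Robbins (1985).

## 3. Conversion from fractional policies

We would like to explore arm $i$ in period $m$ with a small probability $q_{i,m}$. Independent coin flips are inadequate, because the chance that they collect too few samples can far exceed $\delta_n$. We therefore correlate all the choices through one random *seed* in $[0,1)$.

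For every seed $\omega$ we keep a *load* $\ell_i(m,\omega)$. This is the total length of the periods before $m$ in which $\omega$ was assigned to arm $i$. The seeds are partitioned into finitely many half-open intervals, called *cells*, on which all loads are constant. Initially there is one cell and all loads are zero.

**Algorithm 1** Least-loaded rounding in period $m$

**Require:** quotas $q_{1,m},\dots,q_{K,m}\ge0$ with sum at most 1.

1. List all pairs (cell $C$, arm $i$) in nondecreasing order of the load of $i$ on $C$, breaking ties by a fixed rule.
2. For each pair in turn, assign to $i$ the longest initial segment of the unassigned part of $C$ that keeps the total measure assigned to $i$ at most $q_{i,m}$.
3. For every assigned seed, add $L_m$ to the load of its arm. Refine the cells accordingly.

Each period creates at most $K$ new cells. Define the *common count* $u_i(n)=\min_\omega\ell_i(n,\omega)$. The *common data* at period $n$ are the first $u_i(n)$ exploration samples of each arm $i$. A *fractional policy* chooses the quotas $q_{i,n}$ and the recommendation $J_n$ as deterministic functions of the common data and its earlier choices.

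**Proposition 2 (Conversion)** *Given a fractional policy, draw $U$ uniformly from $[0,1)$ and run Algorithm 1. In period $n$, select the arm to which $U$ is assigned and keep the rewards as exploration samples. If $U$ is unassigned, select $J_n$ and discard the rewards. This defines a lock-up forecaster, and*

$$\mathbb P(I_n=i)\le\mathbb E[q_{i,n}]+\mathbb P(J_n=i).\tag{3}$$

The restriction to common data is essential. It lets the quotas adapt to the rewards while remaining independent of $U$.

For a finite nonempty set $W$, let $\theta(W;x)=\max_{m\in W}\min\{1,L_m/x\}$.

**Theorem 3 (Guaranteed samples)** *Consider any quotas, any arm $i$, any nonempty $W\subseteq[1,n)$ and any $x>0$. If*

$$\sum_{m\in W}q_{i,m}\min\{1,L_m/x\}\ \ge\ \big(1+\theta(W;x)\big)\Big(1+K\max_{m\in W}q_{i,m}\Big),\tag{4}$$

*then $u_i(n)\ge x$. In particular, if the quotas are at most $1/K$, it suffices that the left side is at least 4.*

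**Proof sketch:** Consider a seed whose load on arm $i$ stays below $x$. In each period, either this seed is assigned to an arm with load below $x$, or the whole quota of $i$ goes to seeds with load below $x$. Each case accounts for a bounded part of the left side of (4).

Fixed quotas already give a finite-time description of the recommendation error.

**Corollary 4 (Finite-time bounds)** *Let $p_m\in[0,1/K]$ be any sequence, with $\Psi$ as in (1).*

*(a) Let $x_n$ be the largest positive integer with $\Psi([1,n);x_n)\ge4$, or $0$ if there is none. Some forecaster satisfies, for every instance, every $n$ and every $i\ne i^*$,*

$$\mathbb P(J_n=i)\le e^{-x_n\Delta_i^2/2},\qquad \mathbb P(I_n=i)\le p_n+e^{-x_n\Delta_i^2/2}.$$

*(b) Let $x$ be a positive integer with $\Psi([1,n);x)\le1/4$, and let $i$ be suboptimal in $\mu$. Suppose a forecaster has $\mathbb P_\mu(I_m=i)\le p_m$ for $m<n$ and $\mathbb P_\mu(J_n\ne i^*)\le1/4$. If $\mu'$ is obtained by raising $\mu_i$ to $\mu_i'\in(\mu_*,1)$, then*

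$$\mathbb P_{\mu'}(J_n\ne i)\ge\tfrac14e^{-2x\,\mathrm{kl}(\mu_i,\mu'_i)}.$$

## 4. Which error probabilities are attainable

### 4.1. Main theorem

**Theorem 5 (Optimal mistake probabilities)** *Fix any schedule and any target $(p_n,\delta_n)$, so that $0<\delta_n\le p_n\to0$.*

*(a) Suppose a forecaster has $\mathbb P(J_n\ne i^*)=O(\delta_n)$ on every instance. Then, on every instance and for every $i\neq i^*$,*

$$\limsup_{n\to\infty}\frac{\mathbb P(I_n=i)}{p_n}\ge\frac1{\Phi(D_i)}.$$

*(b) If $\Phi(1)>0$, there is a forecaster such that, on every instance and for every $i\ne i^*$,*

$$\mathbb P(J_n\ne i^*)=o(\delta_n),\qquad\limsup_{n\to\infty}\frac{\mathbb P(I_n=i)}{p_n}\le\frac2{\Phi(D_i)}.$$

*(c) The same forecaster satisfies (b) with 1 in place of 2 if*

$$\sum_{m<n}p_m\,\mathbb I\{L_m>\varepsilon h_n\}\to0\quad\text{for every }\varepsilon>0.\tag{5}$$

**Proof sketch:** A recommendation with error $O(\delta_n)$ needs about $h_n/D_i$ samples of arm $i$, with probability tending to one. This gives (a). Theorem 3 collects these samples at no more than twice the cost. The remaining difficulties are that $D_i$ is unknown and that $\delta_n$ may drop abruptly. Section 4.2 deals with both.

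Taking $\delta_n=p_n$, and $J_n=I_n$ in part (a), gives the following test.

**Corollary 6 (Attainability test)** *Fix any schedule and any $p_n\in(0,1)$ with $p_n\to0$. Some forecaster has $\mathbb P(I_n\ne i^*)=O(p_n)$ on every instance if and only if*

$$\liminf_{n\to\infty}\ \sum_{m<n}p_m\min\Big\{1,\frac{L_m}{\log(1/p_n)}\Big\}>0 .$$

**Remark 7 (Both constants are sharp)** Condition (5) holds for every bounded schedule, so the bound in (a) is attained there. This includes the ordinary bandit problem. On the other hand, the Appendix gives a schedule and a target for which the 2 in (b) cannot be replaced by any smaller number.

### 4.2. The algorithm

Assume $\Phi(1)>0$. We use quotas $q_{i,m}=c_{i,m}p_m$ and call $c_{i,m}$ the *intensity*. Define

$$\bar p_m=\max_{k\ge m}p_k,\qquad \phi_m=\frac1{K(1+\sum_{k\le m}p_k)},$$

$$\sigma_m=\Big\lfloor\frac14\sum_{k<m}\phi_kp_k\Big\rfloor,\qquad\lambda_m=\frac1K\min\{1+\sigma_m,\ \bar p_m^{-1/2}\}.$$

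All intensities will lie in $[\phi_m,\lambda_m]$, and $\sigma_m$ will be a lower bound on the common counts.

For each integer *level* $j$, the policy produces a *verdict* $v_j$. This is an arm that is wrong with probability $o(e^{-j})$. It is first needed at the deadline $d_j=\min\{n:h_n>j-1\}$. Put

$$a_j=\min\{m:t_m>\sqrt j\},\qquad M_j=\lambda_{a_j},\qquad\zeta_j=M_j^{-1/8},\qquad r_j=\big\lceil j\sqrt{M_j}/4\big\rceil .$$

Let the *checkpoint* $b_j$ be the largest $b\ge a_j$ with $\Psi([b,d_j);j)\ge M_j^{-1/2}$. It separates the *working window* $W_j=[a_j,b_j)$ from the *reserve* $V_j=[b_j,d_j)$. We use only levels $j\ge j_0$, where $j_0$ is chosen so that for all such levels

$$b_j\text{ exists},\qquad M_j\ge16,\qquad\Psi(W_j;j)\ge M_j^{-1/2}.\tag{6}$$

Theorem 3 suggests the following intensity for an arm with divergence $D$:

$$\gamma_j(D)=\inf_{\substack{\emptyset\ne W\subseteq W_j\\ x\ge(1+\zeta_j)j/D}}\frac{(1+\theta(W;x))\big(1+\sqrt{\bar p_{a_j}}\big)}{\Psi(W;x)},\qquad\Gamma_m(D)=\max_{j:\,m\in W_j}\gamma_j(D).\tag{7}$$

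An empty maximum is $0$. Both functions are nonincreasing in $D$.

Let $\hat\mu_{i,s}$ be the mean of the first $s$ exploration samples of arm $i$. Arm $k$ is *certified at level $j$* if there are integers $1\le s_i\le\min\{u_i(b_j),j^2\}$ such that

$$\sum_{i=1}^Ks_i\,\mathrm{kl}(\hat\mu_{i,s_i},\mu_i')\ge j+\sqrt j\quad\text{for every instance $\mu'$ whose best arm is not $k$.}\tag{8}$$

**Algorithm 2** The fractional policy at the start of period $m$

1. For every level with $b_j=m$, let $v_j$ be the lowest-numbered certified arm. If there is none, level $j$ *fails*.
2. For every failed level with $d_j=m$, let $v_j$ be the lowest-numbered maximizer of $\hat\mu_{k,r_j}$.
3. Recommend $J_m=v_{\lceil h_m\rceil}$, or arm 1 if $\lceil h_m\rceil<j_0$.
4. Put $s=\sigma_m$. Arm $i$ *trails* if $s\ge1$ and $\hat\mu_{i,s}+s^{-1/4}<\max_k\hat\mu_{k,s}-s^{-1/4}$. For such an arm, put $\hat D_{i,m}=\mathrm{kl}\big(\hat\mu_{i,s}+s^{-1/4},\ \max_k\hat\mu_{k,s}-s^{-1/4}\big)$.
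5. The *base intensity* is $\min\{\lambda_m,\ \phi_m+\Gamma_m(\hat D_{i,m})\}$ for a trailing arm, and $\lambda_m$ for any other arm.
6. Let $c_{i,m}$ be the maximum of the base intensity and all $M_j$ such that level $j$ has failed and $m\in V_j$.

The reserve has vanishing truncated mass, so setting it aside does not affect the leading constant. At intensity $M_j$, however, it supplies far more than $j$ samples of every arm. The estimates $\hat D_{i,m}$ therefore affect only the cost of exploration, and the verdicts are reliable even when these estimates are wrong.

## 5. Consequences for the cumulative regret

### 5.1. When lock-up periods cost nothing

For $\varepsilon\in(0,1)$, consider the periods before $n$ that are both recent and short:

$$B_\varepsilon(n)=\{m<n:\ t_m>t_n^{1-\varepsilon},\ L_m\le\varepsilon\log t_n\}.$$

**Theorem 8 (Schedules that admit the Lai–Robbins bound)** *For any schedule, the following are equivalent.*

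*(i) Some forecaster satisfies $\limsup_nR_n/\log t_n\le\sum_{i\ne i^*}\Delta_i/D_i$ on every instance.*

*(ii) For every $\varepsilon\in(0,1)$, we have $\sum_{m\in B_\varepsilon(n)}L_m\big/\log t_n\to\infty$.*

**Proof sketch:** Under (i), the sample count of a suboptimal arm must closely follow $(\log t)/D_i$. It can therefore grow only through short periods, and $D_i$ can be arbitrarily small. Under (ii), we spread the exploration over the short periods and apply Theorem 5(c).

Expected regret is linear within a period and the logarithm is concave, so (i) also gives the bound at rounds inside periods. In Example 1, $B_\varepsilon(n)$ eventually contains every unit period between $n/2$ and $n-1$. In Example 2, it is eventually empty if $\varepsilon<a(1-\varepsilon)$.

### 5.2. General regret rates

A *rate* is a positive nondecreasing sequence $g_n$ with $g_n\to\infty$ and $g_n=o(t_n)$. A forecaster *attains* it if $R_n=O(g_n)$ on every instance. A forecaster is *convergent* if $\mathbb P(I_n\ne i^*)\to0$ on every instance.

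Put $H_n=\log(t_n/g_n)$, and consider the following linear conditions on a sequence $p_m\in[0,1]$:

$$\sum_{m\le n}p_mL_m=O(g_n),\qquad\liminf_{n\to\infty}\sum_{m<n}p_m\min\{1,L_m/H_n\}>0.\tag{9}$$

**Theorem 9 (Attainable regret rates)** *Fix a schedule and a rate.*

*(a) If any forecaster attains the rate, then (9) has a solution.*

*(b) A convergent forecaster attains the rate if and only if (9) has a solution with $p_n\to0$.*

*(c) Suppose $L_n$ is nondecreasing and $g_n/t_n$ is nonincreasing. Then some forecaster attains the rate if and only if (9) has a solution.*

The assumption on $g$ in (c) holds whenever $g_n=g(t_n)$ for a concave function $g:[0,\infty)\to[0,\infty)$.

As an illustration, let $L_n=2^n$ and $g_n=t_n/(n\log^an)$ for large $n$. The first condition in (9) forces $p_n=O(1/(n\log^an))$, and the second forces $\sum_np_n=\infty$. When $a\le1$, the choice $p_n=1/(n\log^an)$ for large $n$ satisfies both. This rate is therefore attainable exactly when $a\le1$.

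## 6. Conclusion and future works

For a known schedule, the truncated sum (1) decides which vanishing mistake probabilities are attainable and gives their constants within a sharp factor of 2. It also identifies the schedules on which lock-ups have no first-order cost.

Two questions remain open. First, on non-monotone schedules, Theorem 9 characterizes general rates only for convergent forecasters. Without convergence, arms can compete for a few indispensable periods, which (9) does not capture. Second, Theorems 5, 8 and 9 are asymptotic and concern one forecaster used at all horizons. A forecaster tuned to a single horizon may do better, and we do not determine its optimal regret.

## Appendix: Proofs

We realize the rewards by independent *tapes*: successive samples of arm $i$ are successive entries of an i.i.d. sequence. For a converted forecaster we may use the tapes for exploration samples only, and draw the discarded rewards separately. This does not change the law of the interaction.

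### Proofs of Proposition 2 and Theorem 3

**Proof [Proposition 2]** Arm $i$ receives measure exactly $q_{i,m}$. Otherwise every cell $C$ would be exhausted once $(C,i)$ is processed. The total assigned measure would then be 1, although it is less than $\sum_kq_{k,m}\le1$.

Before period $n$, the forecaster has seen $\ell_i(n,U)\ge u_i(n)$ entries of tape $i$. It can therefore compute the quotas and run Algorithm 1 for all seeds. By induction on $n$, the quotas, the assignments and the common counts are functions of the tapes alone. Given the tapes, $U$ is uniform, so it is assigned to $i$ with probability $q_{i,n}$. This proves (3). ■

**Proof [Theorem 3]** Write $w_m=\min\{1,L_m/x\}$ and $\theta=\theta(W;x)$. For a seed $\omega$ and an arm $k$, let $A_k(\omega)$ be the set of $m\in W$ in which $\omega$ is assigned to $k$ while $\ell_k(m,\omega)<x$. The members of this set other than the last have total length below $x$. Hence

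$$\sum_{m\in A_k(\omega)}w_m<1+\theta.\tag{10}$$

Suppose $\ell_i(n,\omega^*)<x$ for some seed $\omega^*$. Fix $m\in W$, and let $C$ be the cell containing $\omega^*$ in period $m$. Every pair processed up to and including $(C,i)$ has load below $x$. Just after $(C,i)$ is processed, there are two cases.

1. The seed $\omega^*$ has been assigned. Then $m\in A_k(\omega^*)$ for some $k$.
2. It has not been assigned. Then the quota of $i$ is full, and all seeds assigned to $i$ have load below $x$ on $i$. Thus $q_{i,m}$ is the measure of $\{\omega:m\in A_i(\omega)\}$.

By (10), periods of the first kind contribute at most $K(1+\theta)\max_{m\in W}q_{i,m}$ to the left side of (4). Periods of the second kind contribute at most

$$\int_0^1\sum_{m\in A_i(\omega)}w_m\,d\omega<1+\theta.$$

Adding the two bounds contradicts (4). ■

### Change of measure

Since $y\mapsto\min\{1,y/x\}$ is subadditive, every forecaster satisfies

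$$\mathbb P(S_i(n)\ge x)\le\sum_{m<n}\mathbb P(I_m=i)\min\{1,L_m/x\}.\tag{11}$$

Call an event *known at period $n$* if it is determined by the earlier history together with $I_n$ and $J_n$. Suppose such an event is contained in $\{S_i(n)\le x\}$. Then it is determined by the internal randomness, the other tapes, and the first $\lfloor x\rfloor$ entries of tape $i$.

**Lemma 10** *Fix an instance $\mu$, an arm $i\ne i^*$ and $D>D_i$. There are $c\in(0,1)$ and an instance $\mu'$ with best arm $i$ such that, for every $h>0$ and every event $E\subseteq\{S_i(n)\le h/D\}$ known at period $n$,*

$$\mathbb P_\mu(E)\le e^{(1-c)h}\,\mathbb P_{\mu'}(E)+e^{-ch}.$$

**Proof** Raise $\mu_i$ to $\mu_i'\in(\mu_*,1)$ with $D'=\mathrm{kl}(\mu_i,\mu_i')<D$, and put $c_1=(1-D'/D)/2$. Let $Z$ be the log-likelihood ratio of $\mu$ to $\mu'$ on the first $\lfloor h/D\rfloor$ entries of tape $i$. Changing measure gives

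$$\mathbb P_\mu\big(E,\ Z\le(1-c_1)h\big)\le e^{(1-c_1)h}\,\mathbb P_{\mu'}(E).$$

Under $\mu$, $Z$ is a sum of at most $h/D$ bounded i.i.d. variables, and its mean is at most $(1-2c_1)h$. Hoeffding's inequality gives $\mathbb P_\mu(Z>(1-c_1)h)\le e^{-c_2h}$ for some $c_2>0$. Take $c=\min\{c_1,c_2\}$. ■

**Lemma 11** *If a forecaster attains the rate $g_n$, then $\mathbb P_\mu(S_i(n)\le H_n/D)\to0$ for every instance $\mu$, every $i\ne i^*$ and every $D>D_i$.*

**Proof** Let $F_n=\{S_i(n)\le H_n/D\}$. Put $E_n=F_n$ if $L_n\le t_n/2$, and $E_n=F_n\cap\{I_n\ne i\}$ otherwise.

We have $H_n=o(t_n)$. For large $n$, the event $E_n$ therefore implies that at least $t_n/3$ of the first $t_n$ rounds use arms other than $i$. The regret bound on the instance $\mu'$ of Lemma 10 gives $\mathbb P_{\mu'}(E_n)=O(g_n/t_n)=O(e^{-H_n})$. Since $H_n\to\infty$, that lemma gives $\mathbb P_\mu(E_n)\to0$.

On $F_n\setminus E_n$, arm $i$ is played for more than $t_n/2$ rounds. Thus $\mathbb P_\mu(F_n\setminus E_n)\le2R_n/(\Delta_it_n)\to0$. ■

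### Proofs of Corollary 4 and Theorem 5(a)

**Proof [Corollary 4]** For (a), take $q_{i,m}=p_m$. Theorem 3 gives $u_i(n)\ge x_n$ for all arms. Recommend a maximizer of $\hat\mu_{k,x_n}$, or any arm if $x_n=0$. Hoeffding's inequality and (3) give the bounds.

For (b), let $E=\{S_i(n)<x,\ J_n=i^*\}$. By (11), $\mathbb P_\mu(E)\ge1/2$. This event depends on tape $i$ only through its first $x$ entries, so the data-processing inequality gives

$$x\,\mathrm{kl}(\mu_i,\mu'_i)\ge\mathrm{kl}\big(\mathbb P_\mu(E),\mathbb P_{\mu'}(E)\big)\ge\tfrac12\log\frac1{\mathbb P_{\mu'}(E)}-\log2.$$

Rearranging proves the claim, because $E\subseteq\{J_n\ne i\}$. ■

**Proof [Theorem 5(a)]** Fix $D>D_i$ and apply Lemma 10 to $E=\{S_i(n)\le h_n/D,\ J_n=i^*\}$. We have $\mathbb P_{\mu'}(E)=O(e^{-h_n})$ and $\mathbb P_\mu(J_n\ne i^*)\to0$. Therefore

$$\mathbb P_\mu(S_i(n)>h_n/D)\to1.\tag{12}$$

Suppose $\mathbb P_\mu(I_m=i)\le Cp_m$ for all large $m$, where $0<C<\infty$. Apply (11) with $x=h_n/D$. Any fixed number of initial terms tends to zero, because $h_n\to\infty$. Hence (12) gives $C\,\Phi(D)\ge1$. Letting $D\downarrow D_i$ proves the claim. ■

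### Proof of Theorem 5(b) and (c)

**Proof** We convert Algorithm 2 by Proposition 2. Let $\beta=1$ if (5) holds, and $\beta=2$ otherwise.

*Step 1: the deterministic parameters.* We have $\sum_mp_m=\infty$, since otherwise dominated convergence would give $\Phi(1)=0$. By the Abel–Dini theorem, $\sum_m\phi_mp_m=\infty$ as well. Thus $\phi_m\to0$, while $\sigma_m$ and $\lambda_m$ are nondecreasing and tend to infinity. The same is true of $a_j$, $d_j$ and $M_j$.

Since $a_j-1\le t_{a_j-1}\le\sqrt j$,

$$\Psi([1,a_j);j)\le j^{-1/2},\qquad\sigma_{a_j}\le\sqrt j,\qquad M_j\le1+\sqrt j.\tag{13}$$

Since $j<h_{d_j}+1$, (2) gives $\liminf_j\Psi([1,d_j);j)\ge\Phi(1)>0$. Hence $b_j$ exists for large $j$. Its maximality gives $\Psi(V_j;j)\le M_j^{-1/2}+\bar p_{a_j}$, so

$$\Psi([1,d_j)\setminus W_j;\,j)\to0.\tag{14}$$

In particular, (6) holds for all large $j$.

Fix $D>0$ and put $x_j=(1+\zeta_j)(h_{d_j}+1)/D$. This value is allowed in (7), and $x_j\sim h_{d_j}/D$. By (2) and (14), $\liminf_j\Psi(W_j;x_j)\ge\Phi(D)$. Taking $W=W_j$ in (7) gives $\limsup_j\gamma_j(D)\le2/\Phi(D)$.

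Under (5), take instead $W=\{m\in W_j:L_m\le\varepsilon x_j\}$. This removes a truncated mass of $o(1)$ and gives $\theta(W;x_j)\le\varepsilon$. As $\varepsilon$ is arbitrary, $\limsup_j\gamma_j(D)\le1/\Phi(D)$.

Each period lies in finitely many windows, and the smallest $j$ with $d_j>m$ tends to infinity with $m$. In both cases, therefore,

$$\limsup_{m\to\infty}\Gamma_m(D)\le\beta/\Phi(D).\tag{15}$$

*Step 2: the policy uses only common data.* We have $\phi_m\le1/K\le\lambda_m$, and $M_j\le\lambda_m$ for $m\ge a_j$. So every intensity lies in $[\phi_m,\lambda_m]$, and

$$Kq_{i,m}\le\sqrt{\bar p_m}\le1.\tag{16}$$

If $\sigma_m\ge1$, apply Theorem 3 with $W=[1,m)$ and $x=\sigma_m$. Since $\min\{1,L_k/x\}\ge1/x$, the left side of (4) is at least 4. Thus $u_i(m)\ge\sigma_m$, as line 4 of the algorithm requires.

If level $j$ fails, every arm has intensity at least $M_j$ on $V_j$. For $x=j\sqrt{M_j}/4\ge j$, (2) gives

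$$M_j\Psi(V_j;x)\ge4\sqrt{M_j}\,\Psi(V_j;j)\ge4.$$

Hence $u_i(d_j)\ge r_j$, as line 2 requires. By (6), the same calculation on $W_j$ shows that

$$c_{i,m}\ge M_j\text{ for all }m\in W_j\quad\Longrightarrow\quad u_i(b_j)\ge r_j.\tag{17}$$

Finally, $d_{\lceil h_m\rceil}\le m$, so the verdict in line 3 is available.

*Step 3: the verdicts are reliable.* Fix an instance $\mu$. If a suboptimal arm is certified at level $j$, then the inequality in (8) holds with $\mu'=\mu$ for some $(s_i)\in\{1,\dots,j^2\}^K$.

For fixed $(s_i)$, the vector of empirical means takes at most $(j^2+1)^K$ values. A value $(z_i)$ has probability at most $\exp(-\sum_is_i\,\mathrm{kl}(z_i,\mu_i))$. A union bound, together with Hoeffding's inequality for line 2, gives

$$\mathbb P(v_j\ne i^*)\le(j^2+1)^{2K}e^{-j-\sqrt j}+\sum_{i\ne i^*}e^{-r_j\Delta_i^2/2}.$$

This is $o(e^{-j})$ because $r_j/j\to\infty$. Hence $\mathbb P(J_n\ne i^*)=o(\delta_n)$.

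*Step 4: the base intensities.* Let $\tau$ be the largest $s$ such that $|\hat\mu_{k,s}-\mu_k|>s^{-1/4}$ for some arm $k$, with $\tau=0$ if there is none. By Hoeffding's inequality, $\mathbb P(\tau\ge s)\le2K\sum_{r\ge s}e^{-2\sqrt r}$ for $s\ge1$. Thus $\mathbb E[\tau]<\infty$. In what follows, all thresholds for "large" and all $o(1)$ terms are deterministic.

Let $m$ be large and suppose $\tau<\sigma_m$. Then $i^*$ does not trail, every other arm trails, and

$$\mathrm{kl}\big(\mu_i+2\sigma_m^{-1/4},\ \mu_*-2\sigma_m^{-1/4}\big)\le\hat D_{i,m}\le D_i .$$

The left side tends to $D_i$. By (15), the monotonicity of $\Gamma_m$ and the continuity of $1/\Phi$,

$$\Gamma_m(D_i)<\phi_m+\Gamma_m(\hat D_{i,m})\le\beta/\Phi(D_i)+o(1).\tag{18}$$

Since $\lambda_m\to\infty$, the middle expression is the base intensity of arm $i$ for large $m$.

*Step 5: a large level $j$ does not fail if $\tau<\sigma_{a_j}$.* On this event, Step 4 applies throughout $W_j$. The best arm has intensity $\lambda_m\ge M_j$ there, so (17) gives $u_{i^*}(b_j)\ge r_j$.

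By (18), the smallest intensity of a suboptimal arm $i$ on $W_j$ exceeds $\gamma_j(D_i)$. By (7) and (16), condition (4) then holds for some $W\subseteq W_j$ and some $x\ge(1+\zeta_j)j/D_i$. The counts

$$s_{i^*}=r_j,\qquad s_i=\lceil(1+\zeta_j)j/D_i\rceil\quad(i\ne i^*)$$

are therefore available at the checkpoint.

By (13), for large $j$ these counts lie between $\sigma_{a_j}$ and $j^2$. They exceed $\tau$, so their empirical means are within $O(j^{-1/4})$ of the true means. Also $\zeta_j\ge(1+\sqrt j)^{-1/8}$. Thus, for large $j$, these errors are at most $\eta_j:=2\zeta_j^2$.

Let $\mu'$ be an instance with best arm $i\ne i^*$. If $\mu'_{i^*}\le\mu_*-2\eta_j$, Pinsker's inequality shows that the term of $i^*$ in (8) is at least $2r_j\eta_j^2\ge2j$. Otherwise $\mu_i'>\mu_*-2\eta_j$, and the term of $i$ is at least

$$s_i\,\mathrm{kl}(\mu_i+\eta_j,\ \mu_*-2\eta_j)\ge j(1+\zeta_j)\big(1-O(\zeta_j^2)\big)\ge j+\sqrt j$$

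for large $j$, uniformly in $\mu'$. So $i^*$ is certified.

*Step 6: the expected intensity.* Let $\rho_m$ be the minimum of $\sigma_m$ and all $\sigma_{a_j}$ with $d_j>m$. Then $\rho_m\to\infty$. For large $m$, the intensity of a suboptimal arm can exceed the right side of (18) in only two ways.

1. We have $\tau\ge\sigma_m$. The intensity is then at most $\lambda_m\le1+\tau$.
2. The intensity equals $M_j$ for a failed level with $m\in V_j$. Step 5 then gives $\tau\ge\sigma_{a_j}$, so $M_j\le1+\tau$.

In both cases $\tau\ge\rho_m$. Consequently,

$$\mathbb E[c_{i,m}]\le\frac\beta{\Phi(D_i)}+o(1)+\mathbb E\big[(1+\tau)\,\mathbb I\{\tau\ge\rho_m\}\big]=\frac\beta{\Phi(D_i)}+o(1).$$

Combining this with (3), Step 3 and $\delta_n\le p_n$ completes the proof. ■

### Proof of Remark 7

**Proof** For $k=2,3,\dots$, let stage $k$ consist of $k$ periods of length $(k!)^2$. In this stage, put $p_n=1/k$ and $h_n=((k-1)!)^2$. The stages before $k$ have total length $o((k!)^2)$. Within a stage, the sum defining $\Phi$ is smallest at the first period, and this gives $\Phi(D)=\min\{1,D\}$.

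Consider a forecaster as in Theorem 5(a) and an arm with $D_i<1$. Apply (12) with $D\in(D_i,1)$ at the start of stage $k+1$. With probability tending to one, arm $i$ is selected in at least two periods of stage $k$. The $p_n$ in that stage sum to one, so

$$\limsup_n\frac{\mathbb P(I_n=i)}{p_n}\ge2=\frac{2D_i}{\Phi(D_i)}.$$

The claim follows because $D_i$ can be arbitrarily close to 1. ■

### Proof of Theorem 8

**Proof [(i) implies (ii)]** Apply Lemma 11 with $g_n=1+\log t_n$, so that $H_n\sim\log t_n$. For each $i\ne i^*$, the negative part of $S_i(n)/\log t_n-1/D_i$ tends to zero in probability. It is bounded, so it also tends to zero in mean. The same holds with $S_i(n+1)$ in place of $S_i(n)$.

Since $R_n=\sum_i\Delta_i\mathbb E[S_i(n+1)]$, (i) forces the positive parts to tend to zero in mean too. Hence both $S_i(n)/\log t_n$ and $S_i(n+1)/\log t_n$ tend to $1/D_i$ in probability.

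Fix $i\neq i^*$. For real $y$, let $Y(y)$ be the number of samples of arm $i$ in periods with $\log t_m\le y$. If $\log t_{n-1}\le y<\log t_n$ and $n$ is large, then $Y(y)=S_i(n)$ and

$$\frac{S_i(n)}{\log t_n}\le\frac{Y(y)}y\le\frac{S_i(n)}{\log t_{n-1}}.$$

Thus $Y(y)/y\to1/D_i$ in probability.

Fix $\varepsilon\in(0,1)$ and an integer $r>2/D_i$. Divide the interval $((1-\varepsilon)\log t_n,\ \log t_n]$ into $r$ equal parts. With probability tending to one, the increment of $Y$ on every part lies between

$$\frac{\varepsilon\log t_n}{2rD_i}\qquad\text{and}\qquad\frac{2\varepsilon\log t_n}{rD_i}<\varepsilon\log t_n.$$

On this event, every period that contributes to an increment has length below $\varepsilon\log t_n$. All these periods, except possibly period $n$, belong to $B_\varepsilon(n)$. The event has positive probability for large $n$, so we obtain the deterministic inequality

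$$\sum_{m\in B_\varepsilon(n)}L_m\ge\varepsilon\Big(\frac1{2D_i}-1\Big)\log t_n .$$

Instances with arbitrarily small $D_i$ exist, which proves (ii). ■

**Proof [(ii) implies (i)]** Each $B_\varepsilon(n)$ is eventually nonempty, so $\log t_{n-1}\sim\log t_n$. Define

$$C(y,\varepsilon)=\{m:\ y<\log t_m\le(1+\varepsilon)y,\ L_m\le\varepsilon y\}.$$

Let $n$ be the last period with $\log t_n\le(1+\varepsilon)y$. As $y\to\infty$ we have $\log t_n\sim(1+\varepsilon)y$, so eventually $B_{\varepsilon/4}(n)\subseteq C(y,\varepsilon)$. For every integer $r\ge2$ there is thus a threshold $z_r\ge r$ such that $C(y,1/r)$ has total length at least $y$ whenever $y\ge z_r$.

Start with $y_1=z_2$ and $\varepsilon_1=1/2$, and put $y_{k+1}=(1+\varepsilon_k)y_k$. If $\varepsilon_k=1/r$, let $\varepsilon_{k+1}=1/(r+1)$ when $y_{k+1}\ge z_{r+1}$, and $\varepsilon_{k+1}=\varepsilon_k$ otherwise. Then $y_k\to\infty$ and $\varepsilon_k\to0$. The sets $C_k=C(y_k,\varepsilon_k)$ are disjoint, and $C_k$ has total length $Q_k\ge y_k$.

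Put $p^0_m=\varepsilon_ky_k/Q_k\le\varepsilon_k$ for $m\in C_k$, and $p^0_m=0$ elsewhere. Since $\sum_{m\in C_k}p_m^0L_m=y_{k+1}-y_k$ and $y_{k+1}\sim y_k$,

$$\sum_{m<n}p^0_mL_m\sim\sum_{m\le n}p^0_mL_m\sim\log t_n.\tag{19}$$

Moreover, the longest period before $n$ with $p_m^0>0$ has length $o(\log t_n)$.

Take $\delta_n=1/(t_n(2+\log t_n))$ and $p_n=\max\{p_n^0,\delta_n\}$. This is a target with $h_n\sim\log t_n$. By (19) and the bound on the lengths, $\Phi(D)\ge D$.

Comparison with an integral gives $\sum_{m\le n}\delta_mL_m=O(\log\log t_n)$. For large $n$, only periods with $p_m^0=0$ contribute to the sum in (5). That sum is therefore at most $\sum_{m<n}\delta_mL_m/(\varepsilon h_n)$, which tends to zero.

Theorem 5(c) now gives $\mathbb P(I_n=i)\le(1/D_i+o(1))p_n$ for every $i\neq i^*$. Since $\sum_{m\le n}p_mL_m\sim\log t_n$, (i) follows. ■

### Proof of Theorem 9

**Proof** For (a), fix an instance and a suboptimal arm $i$, and put $p_m=\mathbb P(I_m=i)$. The regret bound gives the first condition in (9). Lemma 11, (11) and (2) give the second. If the forecaster is convergent, then $p_m\to0$, which proves necessity in (b).

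For sufficiency in (b), let $p_n\to0$ solve (9). Put

$$\delta_n=\min\{1/2,\ (g_n/t_n)^2\},\qquad p'_n=\max\{\delta_n,\ \min\{p_n,1/2\}\}.$$

Then $(p'_n,\delta_n)$ is a target with $h_n=2H_n$ for large $n$, so its function $\Phi$ is positive. Theorem 5(b) gives a convergent forecaster with $R_n=O(\sum_{m\le n}p'_mL_m)$. This is $O(g_n)$, because the monotonicity of $g$ gives

$$\sum_{m\le n}\delta_mL_m\le\int_0^\infty\min\{1,g_n^2/t^2\}\,dt=2g_n.$$

For (c), it suffices by (a) and (b) to turn any solution $p$ of (9) into one that tends to zero. Let $k^+$ be the last period with $t_{k^+}<2t_k$. Since $g_n/t_n$ is nonincreasing, $g_{k^+}\le2g_k$. Define

$$\tilde p_k=\sum_{m=k}^{k^+}\frac{p_mL_m}{t_m}.$$

Then $\tilde p_k=O(g_k/t_k)\to0$. Exchanging the order of summation gives

$$\sum_{k\le n}\tilde p_kL_k\le\sum_{m\le n^+}p_mL_m=O(g_n).$$

For each $m$, the periods $k\le m$ with $t_k>t_m/2$ have total length at least $t_m/2$. They satisfy $L_k\le L_m$, and hence $\min\{1,L_k/x\}\ge(L_k/L_m)\min\{1,L_m/x\}$. For every $x>0$, it follows that

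$$\sum_{k<n}\tilde p_k\min\{1,L_k/x\}\ge\frac12\sum_{m<n}p_m\min\{1,L_m/x\}.$$

After finitely many terms are truncated at 1, $\tilde p$ is the required solution. ■
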